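# The decision complexity of continuous-time reinforcement learning in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many decisions an agent needs in order to act $\varepsilon$-optimally in a controlled diffusion, with specific attention to the dimension $d$ of the state. The coefficients are only assumed to be bounded and Lipschitz, and the noise may be controlled and degenerate. We prove that, in the worst case, the required expected number of decisions is of the exact order $d/\varepsilon^2$. The upper bound is attained by agents that fix the duration of each action when they choose it. Such agents can moreover imitate any continuous-time policy in Wasserstein distance. The lower bound holds even for agents that watch the state permanently and switch at arbitrary stopping times. With a uniform clock, $O(d\varepsilon^{-2}\log(1/\varepsilon))$ decisions suffice, so adaptive timing saves at most a logarithmic factor in the worst case.

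## 1 Intermittent control of diffusions and main results

### 1.1 Introduction

**Motivations.** Many environments of reinforcement learning evolve in continuous time, while the agent measures the state and changes its action only finitely many times. The number $N$ of these decisions is the horizon of the Markov decision process that is actually solved, so it drives the statistical and computational cost of learning. A small $N$ creates a loss that no amount of data can remove.

This trade-off has motivated methods that tune the control frequency [11], learn how long to repeat an action [16], or optimize under a budget or a price for interactions [17]. It raises two questions. How fast must $N$ grow with the dimension and the accuracy? How much can be saved by choosing the decision times adaptively?

**State of the art.** For a uniform clock and Lipschitz coefficients, Krylov [9] bounded the loss by $CN^{-1/6}$. Jakobsen, Picarelli and Reisinger [7] improved this to $CN^{-1/4}$, which is the estimate used in the analysis of Q-learning for diffusions in [3]. Faster rates are known under additional structure, such as linear-convex problems with uncontrolled noise or smooth value functions [7, 13]. We refer to [12] for entropy-regularized problems. The general bounds of [7, 9] rely on mollification and do not track the dimension. Theorem 1.2 below shows that their constants must grow with $d$.

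For adaptive decision times, Åström and Bernhardsson [1] showed on scalar examples that event-based sampling improves on periodic sampling. Barles and Jakobsen [2] proved that a price $\lambda$ per switch changes the value by $O(\lambda^{1/3})$. In fixed dimension, this corresponds to a loss $O(N^{-1/2})$ with $N$ expected switches. Their result concerns the expected reward, and the switches occur at hitting times, which requires permanent observation of the state. For a given stochastic integral, asymptotic lower bounds over discretizations by stopping times were obtained by Fukasawa [6].

To our knowledge, the joint dependence on $d$ and $\varepsilon$ was not known in any of these models. We show that the worst-case loss with $N$ expected decisions is of order

$$\min\{1,\sqrt{d/N}\},$$

whether or not the state is observed between decisions.

### 1.2 Controlled evolution and decisions

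We consider, on the time interval $[0,1]$, the diffusion in $\mathbb R^d$

$$\mathrm dX_t=b(t,X_t,\alpha_t)\,\mathrm dt+\sigma(t,X_t,\alpha_t)\,\mathrm dW_t,\qquad X_0=x_0. \tag{1}$$

A *policy* consists of a filtered probability space, a $p$-dimensional Brownian motion $W$ for this filtration, and a progressively measurable process $\alpha$ with values in an action set $A$. Memory and randomization are therefore allowed. The return, its mean and the optimal value are

$$G^\alpha=\int_0^1f(t,X_t,\alpha_t)\,\mathrm dt+g(X_1),\qquad \mathcal J(\alpha)=\mathbb E\,G^\alpha,\qquad v=\sup_\alpha \mathcal J(\alpha).$$

We use three nested classes of policies.

- A policy is *switching* if $\alpha$ is constant on each $[s_k,s_{k+1})$, where $0=s_0<s_1<\cdots$ are stopping times. Its number of decisions $\mathcal N=\#\{k:s_k<1\}$ is required to be finite.
- It is *self-timed* if, in addition, $s_{k+1}$ is $\mathcal F_{s_k}$-measurable. The duration is then chosen together with the action, as in [16, 17].
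- It is *$N$-periodic* if $s_k=k/N$.

Let $\bar X_t=(X_t,\int_0^tf(s,X_s,\alpha_s)\,\mathrm ds)$ be the state augmented by the accumulated reward. A self-timed agent only needs to observe $\bar X$ at its decision times. Indeed, the law of the next observation is determined by the current time, observation, action and duration. Drawing each action and duration from its conditional law given the previous observations and decisions therefore reproduces the law of $(G^\alpha,\mathcal N)$.

### 1.3 Imitation distance

For two policies, we define

$$\mathcal W(\alpha,\alpha')=\inf\ \sup_{t\le1}\big(\mathbb E|\bar X_t-\bar X'_t|^2\big)^{1/2},$$

where the infimum runs over all couplings of the two augmented trajectories. If $g$ is $K$-Lipschitz, then

$$|\mathcal J(\alpha)-\mathcal J(\alpha')|\le W_2\big(\mathrm{Law}(G^\alpha),\mathrm{Law}(G^{\alpha'})\big)\le(1+K)\,\mathcal W(\alpha,\alpha'). \tag{2}$$

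Thus $\mathcal W$ controls the whole distribution of the return, as well as the law of the state at every time.

### 1.4 Main assumption

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

**Hypothesis $\mathcal H(K)$.** The set $A$ is a compact metric space and $g$ is $K$-Lipschitz. Each $\varphi\in\{b,\sigma,f\}$ is continuous and satisfies

$$|\varphi|\le K,\qquad|\varphi(t,x,a)-\varphi(s,y,a)|\le K\big(|x-y|+|t-s|^{1/2}\big).$$

These are the assumptions of [7], with the norms made explicit. They keep $X_t-x_0$ and $G^\alpha-g(x_0)$ of order one in every dimension, so that accuracies are comparable across dimensions. We require no ellipticity, no convexity and no regularity of the policies.

The letter $C$ denotes constants that depend only on $K$. In particular, they do not depend on $d$, $p$ or $A$. The letter $c$ denotes positive universal constants.

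### 1.5 Optimal number of decisions

**Theorem 1.1.** *Assume $\mathcal H(K)$. Let $\alpha$ be any policy and let $N\ge1$ be an integer.*

*i) There is a self-timed policy $\alpha'$ with $\mathbb E\mathcal N\le3N$ and*
$$\mathcal W(\alpha,\alpha')\le C\sqrt{d/N}.$$

*ii) If $N\ge d$, there is an $N$-periodic policy $\alpha'$ with*
$$\mathcal W(\alpha,\alpha')\le C\sqrt{\frac dN\log\frac{eN}d}.$$

**Theorem 1.2.** *For every $d\ge4$, there is an environment in $\mathbb R^d$ satisfying $\mathcal H(7)$, with $p=2$, such that every switching policy obeys*
$$v-\mathcal J(\alpha)\ge c\min\Big\{1,\sqrt{d/\mathbb E\mathcal N}\Big\}.$$

**Corollary 1.3.** *Fix $K\ge7$. For $d\ge4$ and $\varepsilon$ below a universal constant, the following holds in the worst case over $\mathcal H(K)$.*

*i) The expected number of decisions needed for $\varepsilon$-optimality is $\Theta(d/\varepsilon^2)$, both for switching and for self-timed policies.*

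*ii) For periodic policies, this number lies between $cd/\varepsilon^2$ and $Cd\log(1/\varepsilon)/\varepsilon^2$.*

*iii) If each decision has a price $0<\lambda\le1/d$, then $v-\sup_\alpha[\mathcal J(\alpha)-\lambda\mathbb E\mathcal N]=\Theta((d\lambda)^{1/3})$, both for switching and for self-timed policies.*

The dependence on $d$ is exactly linear in all three classes. We do not know whether the factor $\log(1/\varepsilon)$ in ii) can be removed while keeping this linear dependence. The upper bounds are approximation results, and the policy that we construct uses the model. The lower bound applies to the output of any learning algorithm.

Section 2 presents the Gaussian decomposition behind the construction. Section 3 proves the main results. Section 4 contains the proofs of two technical lemmas.

## 2 Gaussian tools

In this section and in Subsections 3.1–3.3, we work with the augmented state. We still write $X,x_0,b,\sigma$ for this state, its initial value and its coefficients. These satisfy $\mathcal H(2K)$ in dimension $d+1$, and we rename $2K$ as $K$.

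The first lemma states that a wide enough Gaussian is almost the sum of a nonnegative function and of its image after one move. The required width does not depend on the dimension. The proof is deferred to Section 4.

**Lemma 2.1.** *There is a universal $c_0>0$ with the following property. Let $D,m\ge1$ be integers and let $s>0$. Let $P$ be a Gaussian law on $\mathbb R^D$, possibly degenerate and not centered, with $\int|z|^2\mathrm dP\le s$. Then the density $\rho$ of the centered Gaussian law with covariance $(ms/c_0)I_D$ can be written as*
$$\rho=\kappa+\kappa*P+r,\qquad\kappa,r\ge0,\qquad\int r\le2^{-m}.$$
*The functions $\kappa$ and $r$ are jointly measurable in $z$ and in the parameters of $P$.*

We now fix integers $N\ge1$, $m\ge0$ and $J\ge1$, and set

$$h=1/N,\qquad h_l=2^{-l}h\quad(0\le l\le J),\qquad\delta=h_J,\qquad D=d+2.$$

Given a vector $b$ and a matrix $\sigma$ with $|b|,|\sigma|\le K$, let $P_u$ be the law on $\mathbb R^D$ of

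$$\big(u/\sqrt h,\ ub+\sigma W_u\big).$$

This is a move of duration $u$, whose first coordinate records the elapsed time. We have $P_u*P_{u'}=P_{u+u'}$. For $u\le h$, we also have $\int|z|^2\mathrm dP_u\le\Lambda u$, where $\Lambda=1+2K^2$.

**Proposition 2.2.** *There is a centered Gaussian density $\rho$ on $\mathbb R^D$, independent of $(b,\sigma)$, with*
$$M:=\int|z|^2\rho\le C(m+1)dh,$$
*and there are functions $\nu_0,\dots,\nu_J\ge0$, depending measurably on $(b,\sigma)$, such that:*

*i) $\sum_l\nu_l\le\rho$ and $\big(\rho-\sum_l\nu_l\big)+\sum_l\nu_l*P_{h_l}=\rho*P_\delta$;*

*ii) $h_0\int\nu_0\le\delta$, and $h_l\int\nu_l\le2^{-m}4^{-l}\delta$ for $l\ge1$;*

*iii) $\sum_lh_l\int|z|^2\nu_l\le C\delta(M+h)$.*

By i), one very short move applied to $\rho$ has exactly the same effect as longer moves applied rarely.

*Proof.* For $1\le l\le J$, apply Lemma 2.1 to $P_{h_l}$, with $s=\Lambda h_l$ and with $m+2l$ in place of $m$. This gives

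$$\rho_l=\kappa_l+\kappa_l*P_{h_l}+r_l,\qquad\int\kappa_l\le\tfrac12,\qquad\int r_l\le2^{-m}4^{-l}.$$

Set $\rho=\rho_1*\cdots*\rho_J$. Its variance per coordinate is $\sum_l\Lambda h_l(m+2l)/c_0\le\Lambda h(m+4)/c_0$, which gives the bound on $M$.

Consider the measures $A_l=\sum_{0\le j<h_l/\delta}P_{j\delta}$, of mass $h_l/\delta=2^{J-l}$. The measure $A_J=P_0$ is the Dirac mass at $0$, and $A_{l-1}=A_l+A_l*P_{h_l}$. Therefore

$$\rho_l*A_l=\kappa_l*A_{l-1}+r_l*A_l.$$

Applying this identity for $l=J,J-1,\dots,1$ to $\rho=\rho*A_J$ gives

$$\rho=\sum_{l=0}^J\nu_l*A_l, \tag{3}$$

where

$$\nu_0=\kappa_1*\cdots*\kappa_J,\qquad\nu_l=\rho_1*\cdots*\rho_{l-1}*r_l*\kappa_{l+1}*\cdots*\kappa_J\quad(l\ge1).$$

Point ii) follows by multiplying the masses. Point i) follows from (3), since $A_l\ge P_0$ and $A_l*P_\delta=A_l-P_0+P_{h_l}$. For iii), integrate $|z|^2\le2|z+y|^2+2|y|^2$ against the probability measure $\sum_l\nu_l(z)\,\mathrm dz\,A_l(\mathrm dy)$. By (3), we obtain $\sum_l(h_l/\delta)\int|z|^2\nu_l\le2M+2\Lambda h$. ∎

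Finally, any policy may be replaced by a very fine Euler chain. No rate is needed here, because our estimates will not depend on $J$. Write $t_i=i\delta$ and $\bar n=1/\delta$.

**Lemma 2.3.** *Let $\alpha$ be a policy. For $J$ large enough, there are $\mathcal F_{t_i}$-measurable actions $a_i$ such that the chain*
$$\xi_0=x_0,\qquad\xi_{i+1}=\xi_i+\delta b_i+\sigma_iw_i,\qquad(b_i,\sigma_i)=(b,\sigma)(t_i,\xi_i,a_i), \tag{4}$$
*with $w_i=W_{t_{i+1}}-W_{t_i}$, satisfies $\sup_{t\le1}\mathbb E|X_t-\xi_{\lfloor t/\delta\rfloor}|^2\le h$.*

We fix such a $J$ and denote by $\pi_i$ the conditional law of $a_i$ given $(a_j,w_j)_{j<i}$.

## 3 Proof of the main results

### 3.1 The imitation algorithm

The agent runs a private copy of the chain (4) and occasionally executes the action recommended by this copy. It builds the noise of the copy out of the noise of its own moves. An offset $Z_i\in\mathbb R^D$ stores the difference between the two systems, in time and in space.

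> **Algorithm 1.** Draw $Z_0\sim\rho$ and set $\xi_0=x_0$. For $i=0,\dots,\bar n-1$, with fresh randomness at each step:
>
> 1. Draw $a_i$ from $\pi_i(\cdot\mid(a_j,w_j)_{j<i})$. Let $P_u$ and $\nu_l$ be associated with $(b_i,\sigma_i)$.
> 2. Set $u_i=h_l$ with probability $\nu_l(Z_i)/\rho(Z_i)$, for $0\le l\le J$, and set $u_i=0$ otherwise.
> 3. Draw a Brownian path $B^i$ on $[0,u_i]$, and set $U_i=Z_i+(u_i/\sqrt h,\ u_ib_i+\sigma_iB^i_{u_i})$.
> 4. Let $w$ be centered Gaussian with covariance $\delta I_p$, and let $z\sim\rho$ be independent of $w$. Draw $(w_i,Z_{i+1})$ from the conditional law of $(w,z)$ given
> $$z+(\delta/\sqrt h,\ \delta b_i+\sigma_iw)=U_i.$$
> Update $\xi_{i+1}$ by (4).

The action $a_i$ is executed for a duration $\hat u_i$, defined as follows.

- For Theorem 1.1 i), we take $m=0$ and $\hat u_i=u_i$. We set $\eta=0$.
- For Theorem 1.1 ii), we take $m=\lceil\log_2(N/d)\rceil$ and $\hat u_i=u_i\mathbf 1_{\{u_i=h\}}$, so that shorter moves are only simulated. We set $\eta=2^{-m}\le d/N$.

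In both cases, put $\Delta^2=h+M+\eta$. By Proposition 2.2, $\Delta$ is bounded by the rate claimed in the corresponding part of Theorem 1.1.

### 3.2 Conditional law of the offset

The next proposition is an intertwining in the sense of Rogers and Pitman [15]. The idea of choosing moves that keep an error exactly Gaussian comes from online discrepancy [5, 10].

**Proposition 3.1.** *Let $\mathcal G_i=\sigma((a_j,w_j)_{j<i},a_i)$. Then $Z_i$ has density $\rho$ and is independent of $\mathcal G_i$. The chain $\xi$ generated by Algorithm 1 has the same law as the chain of Lemma 2.3.*

*Proof.* The first claim holds for $i=0$. Assume that it holds at stage $i$. The pair $(b_i,\sigma_i)$ is $\mathcal G_i$-measurable. By steps 2 and 3 and Proposition 2.2 i), the density of $U_i$ given $\mathcal G_i$ is

$$\Big(\rho-\sum_l\nu_l\Big)+\sum_l\nu_l*P_{h_l}=\rho*P_\delta.$$

This is exactly the law of the variable on which step 4 conditions. Hence, given $\mathcal G_i$, the pair $(w_i,Z_{i+1})$ has the product law of $(w,z)$. The action $a_{i+1}$ depends only on $(a_j,w_j)_{j\le i}$ and on fresh randomness, so the first claim holds at stage $i+1$.

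We have also shown that $w_i$ has the correct law given $\mathcal G_i$. Together with step 1, this identifies the law of the chain. ∎

Propositions 2.2 and 3.1 give, for $i<\bar n$,

$$\mathbb P(u_i>0)\le\frac\delta h\sum_{l\ge0}2^{-l}=2N\delta,\qquad\mathbb E(u_i-\hat u_i)\le\eta\delta,\qquad\mathbb E\big[u_i|Z_i|^2\big]\le C\delta\Delta^2. \tag{5}$$

We introduce the executed time, the executed displacement and their discrepancy with the copy:

$$T_n=\sum_{i<n}\hat u_i,\qquad S_n=x_0+\sum_{i<n}\big(\hat u_ib_i+\sigma_iB^i_{\hat u_i}\big),$$

$$\mathcal E_n=|S_n-\xi_n|^2+|T_n-t_n|+|T_n-t_n|^2.$$

**Proposition 3.2.** *There is a random variable $\Theta\ge0$ with $\mathbb E\Theta\le C\Delta^2$ such that $\mathcal E_n\le C(|Z_n|^2+\Theta)$ for all $n\le\bar n$. In particular, $\mathbb E\mathcal E_n\le C\Delta^2$.*

*Proof.* The time and displacement that are only simulated are

$$F_n=\sum_{i<n}(u_i-\hat u_i),\qquad V_n=\sum_{i<n}\mathbf 1_{\{\hat u_i\ne u_i\}}\big(u_ib_i+\sigma_iB^i_{u_i}\big).$$

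Summing the constraint of step 4 gives

$$Z_n-Z_0=\Big(\frac{T_n+F_n-t_n}{\sqrt h},\ S_n+V_n-\xi_n\Big). \tag{6}$$

Let $F=F_{\bar n}$, so that $\mathbb EF\le\eta$ by (5). The first coordinate of (6) gives $F\le1+R$, where $R=|Z_{\bar n}|+|Z_0|$. Hence $F^2\le F+FR$, and so $F^2\le2F+R^2$. It follows that $\mathbb EF^2\le2\eta+4M$.

The drift part of $V_n$ is bounded by $KF$. Its noise part is a martingale whose terminal second moment is at most $K^2\mathbb EF$. Doob's inequality then yields $\mathbb E\max_n|V_n|^2\le C\Delta^2$.

We take $\Theta=h+|Z_0|^2+F+F^2+\max_n|V_n|^2$. The conclusion follows from (6) and $\sqrt h|z|\le h+|z|^2$. ∎

### 3.3 Proof of Theorem 1.1

**The policy.** Concatenate the paths $(B^i_u)_{u\le\hat u_i}$, and continue after time $T_{\bar n}$ with an independent Brownian motion. Call the resulting process $B$. Let $a_{\bar n}$ be a fixed action, define $(b_{\bar n},\sigma_{\bar n})$ as in (4), and set

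$$i(t)=\max\{i\le\bar n:T_i\le t\},\qquad\alpha'_t=a_{i(t)}.$$

Let $\mathcal F'_t$ be generated by $i(t)$, by everything drawn before the Brownian path of stage $i(t)$, and by $(B_s)_{s\le t}$. The length of each path is fixed before the path starts, and given the earlier draws the path is Brownian. Thus $B$ is an $\mathcal F'$-Brownian motion. Each $T_n$ is a bounded stopping time, since $\{T_n\le t\}=\{i(t)\ge n\}$.

The policy $\alpha'$ is self-timed. By (5), it makes at most $2N+1\le3N$ decisions in expectation. In case ii), all $T_n$ are multiples of $h$, so $\alpha'$ is $N$-periodic.

**Frozen coefficients.** Let $Y$ solve (1) with control $\alpha'$ and noise $B$. For $t\ge0$, define

$$S(t)=x_0+\int_0^tb_{i(s)}\,\mathrm ds+\int_0^t\sigma_{i(s)}\,\mathrm dB_s,$$

so that $S(T_n)=S_n$. Hypothesis $\mathcal H(K)$, the Itô isometry and Gronwall's lemma give

$$\sup_{t\le1}\mathbb E|Y_t-S(t)|^2\le C\,\mathbb E\int_0^1\big(|S(t)-\xi_{i(t)}|^2+|t-t_{i(t)}|\big)\mathrm dt\le C(I_1+I_2),$$

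where

$$I_1=\mathbb E\int_0^1\mathcal E_{i(t)}\,\mathrm dt,\qquad I_2=\mathbb E\int_0^1\big(|S(t)-S(T_{i(t)})|^2+t-T_{i(t)}\big)\mathrm dt.$$

- *Study of $I_1$.* A stage $i<\bar n$ lasts at most $u_i$. Proposition 3.2 and (5) give
$$I_1\le C\,\mathbb E\Big[\Theta+|Z_{\bar n}|^2+\sum_{i<\bar n}u_i|Z_i|^2\Big]\le C\Delta^2.$$

- *Study of $I_2$.* Fix $t\le1$. The event $\{i(t)=i\}$ is determined before the Brownian path of stage $i$ starts. Conditioning at that moment gives
$$\mathbb E|S(t)-S(T_{i(t)})|^2\le2K^2\,\mathbb E(t-T_{i(t)}).$$
Moreover, $t-T_{i(t)}\le h+|1-T_{\bar n}|\le h+\mathcal E_{\bar n}$. Hence $I_2\le C\Delta^2$.

**Synchronization of the clocks.** The Itô isometry between the stopping times $t_n$ and $T_n$ gives

$$\mathbb E|S(t_n)-S_n|^2\le2K^2\,\mathbb E\big(|T_n-t_n|^2+|T_n-t_n|\big)\le C\Delta^2.$$

We also have $\mathbb E|S_n-\xi_n|^2\le C\Delta^2$, and $\mathbb E|Y_t-Y_{t_n}|^2\le C\delta$ for $t\in[t_n,t_{n+1})$. Combining these bounds,

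$$\sup_{t\le1}\mathbb E|Y_t-\xi_{\lfloor t/\delta\rfloor}|^2\le C\Delta^2.$$

By Proposition 3.1, this coupling can be glued along $\xi$ with that of Lemma 2.3. We obtain $\mathcal W(\alpha,\alpha')\le C\Delta$, which proves both parts. ∎

### 3.4 Proof of Theorem 1.2

The environment contains about $d/4$ tracking tasks that share the budget of decisions. In each task the error is a martingale, so later decisions cannot repair it on average.

**The environment.** Let $n=\lfloor d/4\rfloor$ and $\theta=1/(10\sqrt n)$. The state consists of $n$ blocks $(z_j,y_j)\in\mathbb C^2$ and starts at $0$. Any remaining coordinates stay at $0$. We write $|z|^2=\sum_j|z_j|^2$ and use the complex Brownian motion $\mathsf W=(W^1+\mathrm iW^2)/\sqrt2$.

An action is either *rest*, under which nothing moves, or a pair $(j,a)$ with $1\le j\le n$, $a\in\mathbb C$ and $|a|\le1$. Under $(j,a)$, only block $j$ moves:

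$$\mathrm dz_j=\mathrm d\mathsf W,\qquad\mathrm dy_j=a\,\mathrm d\mathsf W.$$

Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $2\theta$. For one block, set

$$\Phi(z_j,y_j)=\Big|y_j-\frac{\Pi(z_j)^2}{2\theta}\Big|+(|y_j|-\theta)_++3(|z_j|-\theta)_+.$$

The rewards are

$$g=-\frac1{\sqrt n}\sum_j\Phi(z_j,y_j)-\Big(|z|-\frac1{10}\Big)_+,\qquad f=-\frac{\mathbf 1_{\rm rest}}{\sqrt n}\sum_j(\theta-|z_j|)_+.$$

The function $\Phi$ is $6$-Lipschitz, so $\mathcal H(7)$ holds.

All rewards are nonpositive. Consider the policy that treats the blocks in order, plays $(j,z_j/\theta)$ until $|z_j|=\theta$, and rests once all blocks are done. By Itô's formula, it keeps $y_j=z_j^2/(2\theta)$. Its return is $0$, whether or not it finishes before time $1$. Hence $v=0$.

Now take a switching policy, and let $N=\mathbb E\mathcal N\ge1$ and $L=-\mathcal J(\alpha)$. We may assume that $N<\infty$ and $L\le1/200$. For events indexed by $j$, we write $\bar{\mathbb P}(E_j)=\frac1n\sum_j\mathbb P(E_j)$.

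**Step 1: many blocks move.** The expected time spent not resting equals $\mathbb E|z(1)|^2$. Itô's formula gives $\mathbb E|z(1)|^4\le3$, and the definition of $g$ gives $\mathbb E|z(1)|\le1/10+L\le1/5$. By Hölder's inequality,

$$\mathbb E|z(1)|^2\le(1/5)^{2/3}\,3^{1/3}\le1/2.$$

The expected resting time is therefore at least $1/2$.

Let $\tau_j$ be the first time at which $|z_j|=\theta/2$. While resting, the agent pays at a rate of at least $1/20$ times the fraction of blocks with $\tau_j>1$. Since $x(1-x')\ge x-x'$ for $x,x'\in[0,1]$, we get $20L\ge\frac12-\bar{\mathbb P}(\tau_j\le1)$. Thus

$$\bar{\mathbb P}(\tau_j\le1)\ge0.4. \tag{7}$$

**Step 2: moving blocks accumulate tracking error.** The process $e_j=y_j-z_j^2/(2\theta)$ is a complex martingale. The compensator of $|e_j|^2$ is

$$\langle e_j\rangle_t=\int_0^t\mathbf 1_{\{j\text{ active}\}}\,|a_s-z_j(s)/\theta|^2\,\mathrm ds.$$

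A conformal martingale is a time-changed complex Brownian motion, possibly on an enlarged space [14, Theorem V.2.4]. Hence $z_j(t)=\beta_j(H_j(t))$, where $\beta_j$ has the law of $\mathsf W$ and $H_j(t)$ is the time spent on block $j$ up to $t$.

Let $k=\lceil10N/n\rceil$ and $s_*=\theta^2/40$. Cut $[0,s_*]$ into $2k$ equal intervals. On each interval $I$, the variable $\min_{x\in\mathbb C}\int_I|x-\beta_j|^2$ has the law of $(s_*/2k)^2\Xi$, where $\Xi>0$ has a universal law. Choose $c_1>0$ with $\mathbb P(\Xi<c_1)\le1/40$. Call $I$ *flat* if this minimum is below $c_1(s_*/2k)^2$.

Each of the following events has $\bar{\mathbb P}$-probability at most $0.1$:

- more than $k$ decisions are devoted to block $j$, by Markov's inequality;
- $\sup_{s\le s_*}|\beta_j(s)|\ge\theta/2$, by Doob's inequality;
- more than $k/2$ intervals are flat, by Markov's inequality.

Suppose that $\tau_j\le1$ and that none of these events occurs. Then $H_j(\tau_j)>s_*$. In the clock $H_j$, the process $\theta a$ is a step function with at most $k$ pieces. It is therefore constant on the interior of at least $k/2$ intervals that are not flat. Consequently,

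$$\langle e_j\rangle_{\tau_j}\ge\frac1{\theta^2}\cdot\frac k2\cdot c_1\Big(\frac{s_*}{2k}\Big)^2=:\ell^2,\qquad\text{where }\ \ell=c\,\theta/\sqrt k.$$

Together with (7), this gives

$$\bar{\mathbb P}\big(\tau_j\le1,\ \langle e_j\rangle_{\tau_j}\ge\ell^2\big)\ge0.1. \tag{8}$$

**Step 3: the error is paid at the final time.** Let $\tau_j'$ be the first time at which $|z_j|=2\theta$, and let $\tilde e_j$ be $e_j$ stopped at $\tau'_j$. We use the weak-type inequality for the square function, which goes back to [4]:

$$\mathbb P\big(\langle\tilde e_j\rangle_1\ge\ell^2\big)\le2\,\mathbb E|\tilde e_j(1)|/\ell. \tag{9}$$

To check it, let $\tau$ be the first time at which $|\tilde e_j|=\ell$. Then $\mathbb P(\tau\le1)\le\mathbb E|\tilde e_j(1)|/\ell$, and

$$\mathbb E\langle\tilde e_j\rangle_{\tau\wedge1}=\mathbb E|\tilde e_j(\tau\wedge1)|^2\le\ell\,\mathbb E|\tilde e_j(1)|.$$

Markov's inequality gives (9).

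On $\{\tau'_j>1\}$, the variable $|\tilde e_j(1)|$ equals the first term of $\Phi$ at time $1$. On $\{\tau'_j\le1\}$,

$$|\tilde e_j(1)|\le|y_j(\tau_j')|+2\theta\le(|y_j(\tau'_j)|-\theta)_++3(|z_j(\tau'_j)|-\theta)_+.$$

The right-hand side is a convex function of the martingale $(z_j,y_j)$. Optional stopping therefore yields $\mathbb E|\tilde e_j(1)|\le\mathbb E\Phi(z_j(1),y_j(1))$. Since $\tau_j\le\tau'_j$, (8) and (9) give

$$L\ge\sqrt n\cdot\frac\ell2\cdot0.1=\frac c{\sqrt k}.$$

Finally, $k\le11\max\{1,N/n\}$ and $n\ge d/7$, which concludes the proof. ∎

### 3.5 Proof of Corollary 1.3

Apply Theorem 1.1 to policies whose mean return approaches $v$, and use (2). This gives the upper bounds in i) and ii). The lower bounds follow from Theorem 1.2, because self-timed and periodic policies are switching.

For iii), the upper bound follows by taking $N=\lceil d^{1/3}\lambda^{-2/3}\rceil$. For the lower bound, note that for every $N\ge1$,

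$$\min\{1,\sqrt{d/N}\}+\lambda N\ge(d\lambda)^{1/3}.$$

Indeed, the second term suffices if $N\ge d^{1/3}\lambda^{-2/3}$, and the first one suffices otherwise. ∎

## 4 Technical results

### 4.1 Splitting a Gaussian density

*Proof of Lemma 2.1.* By scaling, we may assume that $\rho$ is the standard Gaussian density $\gamma$, and that $P$ has mean $\mathbf v$ and covariance $\Sigma$ with

$$|\mathbf v|^2+\operatorname{tr}\Sigma\le\omega:=c_0/m.$$

We take $c_0\le10^{-3}$ and decrease it twice below. The proof uses the seminorm

$$\|z\|=\big(z^\top\Sigma z+(\mathbf v\cdot z)^2\big)^{1/2},$$

which satisfies $\|z\|\le\sqrt\omega\,|z|$ and $|\Sigma z|\le\sqrt\omega\,\|z\|$. We set $\varrho=1/80$.

For any centered Gaussian vector $\Gamma$, diagonalization and Jensen's inequality give

$$\mathbb E|\Gamma|^2\le\omega\quad\Longrightarrow\quad\mathbb E\exp\big(|\Gamma|^2/(4\omega)\big)\le\sqrt2. \tag{10}$$

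**Step 1: an analytic family.** For $\zeta\in\mathbb C$ with $|\zeta|\le1/(2\omega)$, the matrix $R_\zeta=(I+\zeta\Sigma)^{-1}$ has operator norm at most $2$. Let $(\lambda_k)$ be the eigenvalues of $\Sigma$, and define $q_\zeta(z)$ by

$$\log q_\zeta(z)=-\frac12\sum_k\log(1+\zeta\lambda_k)+\frac\zeta2z^\top\Sigma R_\zeta z+\zeta\,\mathbf v^\top R_\zeta z-\frac{\zeta^2}2\mathbf v^\top R_\zeta\mathbf v.$$

This function is holomorphic in $\zeta$, and $\gamma*P^{*j}=\gamma q_j$ for integers $0\le j\le m$. Since $\mathbf v^\top R_\zeta z=\mathbf v\cdot z-\zeta\,\mathbf v^\top R_\zeta\Sigma z$, we have $|\mathbf v^\top R_\zeta z|\le2\|z\|$. Bounding the four terms separately gives

$$|\log q_\zeta(z)|\le|\zeta|\big(\omega+\|z\|^2+2\|z\|+\omega|\zeta|\big). \tag{11}$$

In particular, $|\log q_\zeta(z)|\le0.08|\zeta|$ when $\|z\|\le2\varrho$ and $|\zeta|\le10m$.

**Step 2: an approximate signed solution.** Define $Q\phi=(\phi-\phi*P)/2$. For $1\le j\le m$, the integral formula for finite differences gives

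$$\frac{Q^j\gamma}\gamma=\Big(-\frac12\Big)^j\int_{[0,1]^j}\partial_\zeta^jq_\zeta\big|_{\zeta=x_1+\cdots+x_j}\,\mathrm dx.$$

If $\|z\|\le2\varrho$, Cauchy's estimate on circles of radius $9j$ bounds the integrand by $j!\,(9j)^{-j}e^{0.8j}\le4^{-j}$. Hence $|Q^j\gamma|\le8^{-j}\gamma$ on this set.

Let $\psi=\frac12\sum_{j=0}^{m-1}Q^j\gamma$. Then $\int\psi=\frac12$ and $\psi+\psi*P=\gamma-Q^m\gamma$. Therefore

$$0\le\psi\le\tfrac47\gamma\quad\text{and}\quad\psi+\psi*P\le(1+8^{-m})\gamma\qquad\text{on }\{\|z\|\le2\varrho\}. \tag{12}$$

On the whole space, $|Q^j\gamma|\le\gamma\max_{0\le i\le j}q_i$. Together with (11), this yields

$$|\psi(z)|\le\gamma(z)\exp\big(3m+2m\|z\|^2\big). \tag{13}$$

**Step 3: truncation.** Let $\psi_0=\psi\,\mathbf 1_{\{\|z\|\le\varrho\}}$, which is nonnegative by (12). Under $\gamma$, the variable $\|z\|$ is the Euclidean norm of a centered Gaussian vector with second moment at most $\omega$. Since $2m\le1/(8\omega)$, (10) and (13) give

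$$\int_{\|z\|>\varrho}|\psi|\le\sqrt2\exp\Big(3m-\frac{\varrho^2m}{8c_0}\Big)\le8^{-m}$$

for $c_0$ small enough. Thus $\int\psi_0\ge\frac12-8^{-m}$.

**Step 4: the reversed move.** Completing the square shows that, for every $z$ and every $\phi$ for which the integral exists,

$$(\phi*P)(z)=\gamma(z)\,q_1(z)\,\mathbb E\big[(\phi/\gamma)(Y_z)\big],\qquad Y_z=z-R_1\Sigma z-R_1\mathbf v+\Gamma. \tag{14}$$

Here $\Gamma$ is centered Gaussian with covariance $\Sigma R_1$. Put $\chi=|\Gamma|/\sqrt\omega$, so that $\mathbb Ee^{\chi^2/4}\le\sqrt2$ by (10). With $\mu=\max\{\varrho,\|z\|\}$, we have

$$\|Y_z-z\|\le\omega(\|z\|+1+\chi)\le\mu/4+\omega\chi.$$

Outside the event $E_z=\{\omega\chi\ge\mu/4\}$, it follows that $\|Y_z-z\|<\mu/2$.

In all cases, $\|Y_z\|^2\le8\mu^2+2\omega^2\chi^2$ and $q_1(z)\le e^{2+2\mu^2}$. Using (13) and $4m\omega^2\le1/8$, we obtain

$$q_1(z)\,\mathbb E\Big[\frac{|\psi|}\gamma(Y_z)\mathbf 1_{E_z}\Big]\le e^{5m+18m\mu^2}\,\mathbb E\big[e^{\chi^2/8}\mathbf 1_{E_z}\big]\le\sqrt2\exp\Big(5m+18m\mu^2-\frac{\mu^2}{128\omega^2}\Big)\le8^{-m}. \tag{15}$$

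The last inequality holds for a small enough universal $c_0$, because $\mu\ge\varrho$ and $\omega^{-2}\ge m/c_0^2$.

**Step 5: pointwise domination.** We claim that $\psi_0+\psi_0*P\le(1+2\cdot8^{-m})\gamma$ everywhere.

- Suppose $\|z\|\le\varrho$. Outside $E_z$, we have $\|Y_z\|\le2\varrho$, so $\psi_0(Y_z)\le\psi(Y_z)$ by (12). On $E_z$, we use $\psi_0-\psi\le|\psi|$. Then (14) and (15) give $\psi_0*P\le\psi*P+8^{-m}\gamma$ at $z$, and the claim follows from (12).
- Suppose $\varrho<\|z\|\le2\varrho$. Then $\psi_0(z)=0$. Since $\psi_0\le\frac47\gamma$ everywhere, $(\psi_0*P)(z)\le\frac47e^{0.08}\gamma(z)\le\gamma(z)$.
- Suppose $\|z\|>2\varrho$. Then $\psi_0(z)=0$, and $\psi_0(Y_z)=0$ outside $E_z$. Hence $(\psi_0*P)(z)\le8^{-m}\gamma(z)$ by (15).

Set $\kappa=\psi_0/(1+2\cdot8^{-m})$ and $r=\gamma-\kappa-\kappa*P$. Both functions are nonnegative, and

$$\int r\le1-\frac{1-2\cdot8^{-m}}{1+2\cdot8^{-m}}\le4\cdot8^{-m}\le2^{-m}.$$

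Joint measurability follows from the explicit formulas. ∎

### 4.2 Reduction to a fine Euler chain

*Proof of Lemma 2.3.* Along any sequence of partitions whose mesh tends to zero, a progressively measurable process with values in a compact metric space is the limit, in $\mathrm dt\otimes\mathrm d\mathbb P$-measure, of adapted step processes [8, Lemma 3.2.6]. Let $\alpha^J$ be such approximations of $\alpha$ on the grids of mesh $\delta=2^{-J}h$, and let $a_i=\alpha^J_{t_i}$. The Itô isometry and Gronwall's lemma give

$$\sup_{t\le1}\mathbb E|X_t-\xi_{\lfloor t/\delta\rfloor}|^2\le C\delta+C\sum_{\varphi\in\{b,\sigma\}}\mathbb E\int_0^1|\varphi(t,X_t,\alpha_t)-\varphi(t,X_t,\alpha^J_t)|^2\,\mathrm dt.$$

The coefficients are bounded and continuous in the action, so the right-hand side tends to $0$ as $J\to\infty$. ∎
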